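\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\Q}{\mathbb Q}
\newcommand{\A}{\mathbb A}
\newcommand{\T}{\mathbb T}
\newcommand{\LL}{\mathbb L}
\newcommand{\PP}{\mathcal P}
\newcommand{\HH}{\mathsf H}
\newcommand{\bsg}{\beta_c^{\mathrm{(SG)}}}
\newcommand{\bfe}{\beta_c^{\mathrm{(F)}}}

\title{Ising spin glasses versus Ising models:\\
the exact upper critical surface on locally tree-like graphs\\
for couplings with nonnegative bias}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ostilli's mapping gives the upper critical temperature of an Ising spin glass in
terms of two non random Ising models on the same graph, with bond weights
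$\E\tanh(\beta J_b)$ and $\E\tanh^2(\beta J_b)$. It was derived with the replica
trick. We prove it, at zero field, for every uniformly sparse sequence of graphs
converging locally to a tree. The couplings are independent, their laws may
depend on the bond, and we assume a fourth moment bound and
$\E\tanh(\beta J_b)\ge0$. The graphs need not be random, regular or expanding,
and the laws need not be symmetric. The paramagnetic phase, defined by the decay
of point-to-set correlations, ends exactly at the predicted temperature on both
the spin glass and the ferromagnetic branch, and it contains the critical point.
We also show that the hypothesis originally proposed, infinite dimensionality in
the broad sense, is not sufficient: on a graph with triangles which satisfies it,
the exact critical temperature differs from the mapped one.
\end{abstract}

\section{Introduction}

In Ref.~\cite{O}, Ostilli proposed a rule for the temperature at which an Ising
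spin glass leaves its paramagnetic (P) phase. One takes the critical equation of
the non random Ising model on the same graph, written in the variables
$z_b=\tanh(\beta J_b)$. Substituting $\E\tanh^2(\beta J_b)$ for $z_b$ gives the
spin glass (SG) branch, substituting $\E\tanh(\beta J_b)$ gives the
ferromagnetic (F) branch, and the transition occurs at the first branch met on
cooling. The rule extends the predictions of Refs.~\cite{VB,Th}. It was stated
for all graphs that are \emph{infinite dimensional in the broad sense}, a
condition on the overlap of long paths. Its derivation uses an analytic
continuation to zero replicas.

Rigorous results are more limited. Guerra and Toninelli \cite{GT} located the SG
branch for symmetric couplings on the Poisson random graph. For deterministic
$k$-regular graphs of girth $\gg(\log\log N)^2$ and symmetric couplings $\pm1$,
Montanari and Ren \cite{MR} recently obtained the paramagnetic free energy when
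$\beta<1/(4\sqrt{k-1})$, from a spectral theorem which also allows fields.
Ferromagnets on tree-like graphs are understood through correlation inequalities
\cite{L89,DMS,BD}. Biased couplings of both signs have been treated on a tree
with prescribed boundary conditions \cite{CCCST}, where there are no frustrated
loops, and on the fully connected graph \cite{Chen,Pei}. For such couplings we
know of no earlier proof of the F branch away from the Nishimori line, even on
random regular graphs.

Here we prove both branches on arbitrary uniformly sparse, locally tree-like
graphs (Theorem~\ref{main}). We assume zero field, a fourth moment bound and a
nonnegative bias. In the example of \cite{MR} we find that the paramagnetic free
energy holds if and only if $(k-1)\tanh^2\beta\le1$, however slowly the girth
diverges. Tree-likeness cannot be replaced by the hypothesis of \cite{O}:
Theorem~\ref{counter} gives a counterexample.

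The proof has three steps. The P region is handled by quiet planting, an idea from
\cite{AC,KZ}. For the SG branch we reveal a small fraction of the spins, as in
\cite{Mo,CKPZ}, and count the information they carry about the couplings. The F
branch is the main difficulty, since a frustrated model has no Griffiths
inequalities. It is expected where the Bethe Hessian \cite{WF,SKZ} acquires a
negative direction. However, an unstable Bethe functional does not by itself say
anything about a given finite graph; see \cite{Sh} for this issue in the pure
ferromagnet. We construct local observables whose sum, in a paramagnet, has a
variance asymptotically equal to the Hessian form. A negative direction then
excludes the P phase.

Sections 2--4 describe the models and the graphs, and Sec.~5 states the mapping.
It is proved in Secs.~6--8 and in the two appendices. Section 9 contains the
counterexample, Sec.~10 the Nishimori law, and Sec.~11 the questions left open.

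\section{Models}

Let $\Gamma=\Gamma_N$ be the set of bonds of a simple graph on $N$ vertices. We
write $d(u,v)$ for the graph distance and $B_r(v)$ for the subgraph induced by the
ball of radius $r$. For $b=(u,v)$ put $\sigma_b=\sigma_u\sigma_v$. The Hamiltonian
is $-\sum_bJ_b\sigma_b$, where the $J_b$ are independent with laws $\mu_b$. Set
\[
t_b=\tanh(\beta J_b),\qquad a_b=\E\,t_b,\qquad w_b=\E\,t_b^2 .
\]
The last two are the $F_b^{(1)}$ and $F_b^{(2)}$ of \cite{O}. The law of
$t=(t_b)$ is denoted by $\PP$. The Gibbs measure $\langle\cdot\rangle$ has weights
$\prod_b(1+t_b\sigma_b)$. With
\[
P(z)=2^{-N}\sum_\sigma\prod_{b\in\Gamma}(1+z_b\sigma_b),\qquad
\phi_N=\E\log P(t),
\]
the quenched free energy is given by
$-\beta F=N\log2+\sum_b\E\log\cosh(\beta J_b)+\phi_N$.

Our order parameter is the point-to-set form of the Edwards--Anderson parameter,
\[
q=\lim_{r\to\infty}\limsup_{N\to\infty}\frac1N\sum_v
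\E\Big\langle\,\langle\sigma_v\mid\sigma_u,\ u\notin B_r(v)\rangle^2\Big\rangle .
\]
The summands are nonincreasing in $r$. The model is \emph{paramagnetic} if $q=0$,
and we put $\beta_c=\inf\{\beta:q>0\}$.

We also use a local order parameter. Let $c_b$ be the Gibbs mean of $\sigma_b$
after the bond $b$ has been removed. It does not depend on $t_b$, and
\begin{equation}\label{cav}
P(t)=P(t)|_{t_b=0}\,(1+t_bc_b),\qquad
c_b=\frac{\langle\sigma_b\rangle-t_b}{1-t_b\langle\sigma_b\rangle}.
\end{equation}
We put $\Lambda=\limsup_N N^{-1}\sum_b\E c_b^2$. Thus $\Lambda=0$ says that
nearest neighbor correlations are those of a tree.

\section{Locally tree-like graphs}

We make three assumptions.
\begin{itemize}
\item[(H1)] The graphs are uniformly sparse, that is, the degree of a uniformly
chosen vertex is uniformly integrable. With each bond marked by its law $\mu_b$
(in the weak topology), they converge locally \cite{AL} to a random rooted marked
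tree $(T,o)$.
\item[(H2)] For some $L$, all bonds satisfy $\E J_b^4\le L^2\,\E J_b^2<\infty$.
\item[(H3)] $a_b\ge0$ for all bonds and all $\beta$.
\end{itemize}
The disorder is \emph{non degenerate} if almost surely no mark of $T$ is a point
mass.

By (H1), $|\Gamma|=O(N)$, and averages over vertices or bonds of bounded
continuous functions of the marked balls converge. An event that almost surely
fails at $o$ almost surely fails at every vertex of $T$ \cite[Lemma 2.3]{AL}. We
say that a property holds for \emph{most} vertices if the upper limit of the
fraction of exceptions can be made arbitrarily small by choosing the constants in
it.

By (H2), $\E J_b^2\le L^2$. Since $1-\tanh x\ge e^{-2x}$ for $x\ge0$, at each
fixed $\beta$ we have
\begin{equation}\label{tight}
\sup_{N,b}\E\log^2(1-|t_b|)<\infty .
\end{equation}
Hence the laws of the $t_b$ are tight in $(-1,1)$, and
$a_b,w_b\le\E|t_b|\le\theta$ for some $\theta<1$.

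By \emph{weights} we mean numbers $z_b\in[0,\theta]$, for some $\theta<1$, which
depend continuously on the mark. In $z$-percolation each bond of $T$ is open
independently with probability $z_b$. We call $z$ \emph{subcritical} if almost
surely all open clusters are finite, and \emph{strictly subcritical} if
$\lambda z$ is subcritical for some $\lambda\in(1,1/\theta)$. On a tree, $z(u,v)$
is the product of the weights along the path from $u$ to $v$. For a bond $(u,v)$,
the \emph{branch} $T_{u\to v}$ is the component of $u$ after the bond is removed.

\section{Examples}

Suppose that all bonds have the same law $\mu$. Then (H2) only asks for a finite
fourth moment. Assumption (H3) holds if $\mu(I)\ge\mu(-I)$ for all Borel sets
$I\subset(0,\infty)$. This covers symmetric laws, Gaussians of nonnegative mean,
and $\pm J$ couplings which are positive with probability $p\ge1/2$.

Let $\lambda_*$ be the essential supremum of the branching number of $T$. The
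percolation threshold of an infinite tree is the inverse of its branching number
\cite{L90}. Together with the last assertion of Proposition~\ref{ising} below,
this shows that a constant weight $z>0$ is subcritical exactly when
$\lambda_*z\le1$.

Every sequence of $k$-regular graphs of diverging girth satisfies (H1), with
$\lambda_*=k-1$. Every sequence of bounded degree and diverging girth does so
along subsequences. Random graphs are included by conditioning on the graph. For
a supercritical Erd\H os--R\'enyi graph or configuration model, $\lambda_*$ is the
mean offspring number of the limiting Galton--Watson tree.

\section{The mapping}

The \emph{related Ising model} with weights $z$ is the ferromagnet on $\Gamma$
with $t=z$. The non trivial part of its free energy density is
\[
\varphi_I(z)=\limsup_N N^{-1}\log P(z)\ge0 .
\]
By Proposition~\ref{ising}, its P region is the set where $\varphi_I(z)=0$. The
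two substitutions of \cite{O} therefore define
\[
\bsg=\inf\{\beta:\varphi_I(w)>0\},\qquad \bfe=\inf\{\beta:\varphi_I(a)>0\},
\]
with $\inf\emptyset=\infty$.

\begin{theorem}\label{main}
Assume (H1)--(H3). Then
\begin{equation}\label{map}
\beta_c=\min\{\bsg,\bfe\},
\end{equation}
and $q=0$ at $\beta_c$ when $\beta_c<\infty$. More precisely, at each $\beta>0$:
\begin{itemize}
\item[(i)] If $\varphi_I(a)=\varphi_I(w)=0$, then $q=\Lambda=0$ and $\phi_N=o(N)$.
\item[(ii)] If $\varphi_I(w)>0$, which is equivalent to $\beta>\bsg$, then $q>0$.
If in addition $\varphi_I(a)=0$, then $\limsup_N\phi_N/N<0$.
\item[(iii)] If $\varphi_I(a)>0$ and $\beta<\bsg$, then $q>0$.
\item[(iv)] For non degenerate disorder, $\Lambda>0$ in cases (ii) and (iii).
\end{itemize}
\end{theorem}

So at every $\beta\ne\bsg$ the spin glass is paramagnetic if and only if both
related Ising models are. For a common law the two conditions read
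\[
\lambda_*\E\tanh(\beta J)\le1,\qquad \lambda_*\E\tanh^2(\beta J)\le1 .
\]
The conditions on $\varphi_I$ depend only on the law of $T$, so the strict
inequalities of the theorem hold along every subsequence. Parts (i) and (ii) show
that the free energy is singular at $\beta_c$ if $0<\bsg<\bfe$.
Corollary~\ref{sing} gives a counterpart for the F branch.

\section{High temperature expansion}

Expanding the product gives $P(z)=\sum_\gamma\prod_{b\in\gamma}z_b$, where
$\gamma$ runs over the subgraphs with all degrees even. A spanning subgraph
$\omega$ with $k(\omega)$ components contains $2^{n(\omega)}$ of them, where
$n(\omega)=|\omega|-N+k(\omega)$. If $\omega$ is $z$-percolation on $\Gamma$, it
follows that
\begin{equation}\label{HT}
\log P(z)=\log\E\,2^{n(\omega)}\ge\log2\cdot\E\,n(\omega).
\end{equation}

The Bethe Hessian is the symmetric matrix with entries
\[
\HH(z)_{vv}=1+\sum_{i\sim v}\frac{z_{vi}^2}{1-z_{vi}^2},\qquad
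\HH(z)_{uv}=-\frac{z_{uv}}{1-z_{uv}^2}\quad(u\sim v),
\]
all others being zero. On spin configurations it acts as
\begin{equation}\label{Hs}
(\HH(z)\sigma)_v=\sigma_v\Big(1-\sum_{i\sim v}
\frac{z_{vi}\sigma_v\sigma_i}{1+z_{vi}\sigma_v\sigma_i}\Big).
\end{equation}
We call $z$ \emph{stable} if $\min_{x\in[-1,1]^N}x\cdot\HH(z)x\ge-o(N)$.

\begin{proposition}\label{ising}
Under (H1), the following are equivalent for weights $z$:
(a) $\varphi_I(z)=0$; (b) $z$ is subcritical; (c) $z$ is stable; (d) almost surely
the Ising model with weights $z$ has a unique Gibbs measure on $T$. If they hold
for $sz$ for all $s<1$, they hold for $z$.
\end{proposition}

Away from the critical point, the equivalence of (b) and (d) goes back to Lyons
\cite{L89}. We need the critical point too, and give a proof in
Appendix~\ref{appB}. That proof uses Lemmas~\ref{cut}--\ref{rigid} and
Proposition~\ref{ferro}, none of which relies on Proposition~\ref{ising}.

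\section{Averaging over the disorder}

In this section and in Secs.~\ref{s1}--\ref{s3} the temperature is fixed. We use
only (H1), the independence of the $t_b$, the bound \eqref{tight}, and the fact
that $a$ and $w$ are weights. Relative entropy is denoted by $D$.

\subsection{Three joint laws of couplings and spins}

Under the \emph{quenched} law $\Q$, $t$ has law $\PP$ and $\sigma$ is then drawn
from the Gibbs measure. The \emph{annealed} law is
\[
\A(dt,\sigma)=\frac{2^{-N}}{P(a)}\prod_b(1+t_b\sigma_b)\,\PP(dt).
\]
Its $t$-marginal is $\PP_A(dt)=P(t)\PP(dt)/P(a)$, and given $t$ the spins again
follow the Gibbs measure. Hence
\begin{equation}\label{KL}
D(\Q\|\A)=\log P(a)-\phi_N\ge0 .
\end{equation}
The $\sigma$-marginal of $\A$ is the related Ising model with weights $a$. Given
$\sigma$, the $t_b$ are independent, with densities
$(1+t_b\sigma_b)/(1+a_b\sigma_b)$ with respect to their original laws.

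On a finite tree $P\equiv1$, so the two laws coincide. We call this the
\emph{tree law} $\T$. Under $\T$, any one spin and the pairs $(t_b,\sigma_b)$ are
independent, and $\E[\sigma_b\mid t_b]=t_b$. The restriction of $\T$ to a subtree
is the tree law of that subtree.

A sequence of laws $\LL$ of $(t,\sigma)$ is \emph{locally free} if, for every $r$,
the total variation distance between the restriction of $\LL$ to $B_r(v)$ and the
tree law of $B_r(v)$ tends to zero on average over $v$. The $o(N)$ balls which are
not trees are ignored.

\subsection{Facts about trees}

The next three lemmas are proved in Appendix~\ref{appA}. Lemma~\ref{tree}(a) is a
version of known bounds for broadcasting on trees \cite{EKPS,PP,AB}, and
Lemma~\ref{cut} is Lyons' cutset argument \cite{L89,L90}.

\begin{lemma}\label{tree}
Consider $\T$ on a finite tree with root $o$. Let $S$ be a set of vertices,
$y=\E[\sigma_o\mid t,\sigma_S]$, and let $\pi$ be the probability that
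$w$-percolation connects $o$ to $S$.
\begin{itemize}
\item[(a)] $\pi/2\le\E y^2\le\pi\le\sum_{p\in S}w(o,p)$.
\item[(b)] For $u\ne o$, let $S_u$ be the part of $S$ at or beyond $u$, and define
$y^{(u)}$ with $S\setminus S_u$ in place of $S$. Then
$\E(y-y^{(u)})^2\le\sum_{p\in S_u}w(o,p)$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{cut}
If $z$ is strictly subcritical, then almost surely every branch $T_{i\to v}$
satisfies $\inf_\Omega\sum_{p\in\partial\Omega}d(i,p)z(i,p)=0$. Here $\Omega$ runs
over the finite connected subsets of the branch which contain $i$, and
$\partial\Omega$ is the outer boundary within the branch.
\end{lemma}

\begin{lemma}\label{three}
Let $z$ be weights on a tree, and let $p_{u\to v}\in[0,1]$ be numbers, not all
zero. Suppose that $p_{u\to v}\le\sum_{k\sim u,\,k\ne v}z_{ku}p_{k\to u}$, and that
the left side is positive whenever the right side is. Then some vertex $v$ has
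three neighbors $k$ with $z_{kv}p_{k\to v}>0$.
\end{lemma}

\subsection{Criteria for a law to be locally free}

\begin{lemma}\label{rigid}
Suppose that almost surely the Ising model with weights $a$ has a unique Gibbs
measure on $T$. If $D(\LL\|\A)=o(N)$, then $\LL$ is locally free.
\end{lemma}

\begin{proof}
Fix $r<R$ and $M$. By greedy coloring, the vertices with $|B_{2R}(v)|\le M$ split
into $M$ classes, each with mutual distances larger than $2R$. Fix a class. For
$v$ in it, let $X_v$ be the restriction of $(t,\sigma)$ to $B_{R-1}(v)$. Let $Y$
be the spins outside all these balls. Under $\A$ the $X_v$ are independent given
$Y$. By the chain rule and superadditivity with respect to a product measure,
\[
\sum_v\E_\LL\,D\big(\LL(X_v\in\cdot\mid Y)\,\big\|\,\A(X_v\in\cdot\mid Y)\big)
\le D(\LL\|\A)=o(N).
\]
By Pinsker's inequality the two conditional laws are close on average. Under the
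second, the spins follow the Ising model with weights $a$ and some boundary
condition at distance $R$. By uniqueness and (H1), for large $R$ and most $v$,
their law on $B_r(v)$ is close to the free boundary one, uniformly in the boundary
condition. Finally, $t$ given $\sigma$ has the same law under $\A$ and $\T$.
\end{proof}

\begin{lemma}\label{order}
(a) $q=0$ if and only if $\Q$ is locally free and $w$ is subcritical.

(b) If $\LL\in\{\Q,\A\}$ is locally free and $w$ is subcritical, then
$\sum_b\E_\LL c_b^2=o(N)$.

(c) If $\Lambda=0$ and the disorder is non degenerate, then $\Q$ is locally free.
\end{lemma}

\begin{proof}
(a) The conditional mean in the definition of $q$ is a bounded function on
$B_{r+1}(v)$. If $\Q$ is locally free, Lemma~\ref{tree}(a) therefore gives
$\pi_\infty/2\le q\le\pi_\infty$, where $\pi_\infty$ is the probability that the
$w$-cluster of $o$ is infinite. It remains to show that $q=0$ makes $\Q$ locally
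free.

Condition on $t$ and on the spins outside a ball $B_R(v)$ which is a tree. For
$u\in B_r(v)$ we have $B_{R-r}(u)\subset B_R(v)$. Moreover, each $u$ lies in at
most $M$ balls $B_r(v)$ with $|B_{2r}(v)|\le M$. So by Jensen's inequality, for
large $R$ and most $v$, all the conditional magnetizations in $B_r(v)$ are small
with high probability. The conditional law on $B_r(v)$ is an Ising measure with
couplings $t$ and some fields $h$. Its magnetization is the gradient of a strictly
convex function of $h$ with minimum at $h=0$. Small magnetization thus forces
small $h$, uniformly for $t$ in compact sets. Tightness of $t$ gives the claim.

(b) Let $b=(u,v)$, and condition on $t$ and on the spins at distance at least $r$
from $\{u,v\}$. When the neighborhood is a tree, the mean of $\sigma_b$ becomes
$(t_b+y_uy_v)/(1+t_by_uy_v)$, where $y_u,y_v$ are the means computed in the two
branches. This differs from $t_b$ by at most $2|y_u|$. Hence
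$\E_\LL|\langle\sigma_b\rangle-t_b|\le2\E_\LL|y_u|$. By Lemma~\ref{tree}(a), the
average of the right side vanishes as $N\to\infty$ and then $r\to\infty$. Now use
\eqref{cav}, tightness and $|c_b|\le1$.

(c) Let $F$ be the set of bonds of a tree $B_r(v)$, and let $\nu$ be the Gibbs
measure with $F$ removed. The multilinear polynomial
$f(t_F)=\nu\big(\prod_{b\in F}(1+t_b\sigma_b)\big)$ has coefficients independent
of $t_F$. By \eqref{cav}, $|\partial_bf|\le2^{|F|}|c_b|$. Write
$f=\sum_{S\subset F}f_S\prod_{b\in S}(t_b-a_b)$. By orthogonality,
\[
\sum_{S\ni b}\E f_S^2\prod_{b'\in S\setminus b}\operatorname{Var}(t_{b'})
\le4^{|F|}\,\E c_b^2 .
\]
For most $v$ the ball $B_{2r}(v)$ has bounded size and the variances are bounded
below. So $f_S\to0$ for $S\ne\emptyset$, on average over these $v$. The original
coefficients $\nu(\prod_{b\in S}\sigma_b)$, $S\neq\emptyset$, then tend to zero as
well. These are all the non trivial even correlations in the ball, and the odd
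ones vanish by symmetry. Thus $\nu$ is asymptotically uniform on $B_r(v)$.
Restoring the bonds of $F$ gives the tree law.
\end{proof}

\section{Proof of the mapping}

\subsection{First step: the paramagnetic region}\label{s1}

\begin{proposition}\label{para}
If $a$ and $w$ are subcritical, then $\phi_N=o(N)$ and $\Q$ is locally free.
\end{proposition}

\begin{proof}
By Proposition~\ref{ising} and Lemma~\ref{rigid}, $\A$ is locally free. By
Lemma~\ref{order}(b), $\sum_b\E_\A c_b^2=o(N)$. Under $\PP_A$, the law of $t_b$
given the other couplings has density $(1+t_bc_b)/(1+a_bc_b)$ with respect to its
original law. Its relative entropy is at most its $\chi^2$ divergence, hence at
most $c_b^2/(1-\theta)^2$. Subadditivity of entropy \cite[Ch.~4]{BLM} yields
\[
D(\PP_A\|\PP)\le(1-\theta)^{-2}\sum_b\E_\A c_b^2=o(N).
\]
Marton's inequality \cite[Ch.~8]{BLM} gives a coupling of $t\sim\PP$ and
$t'\sim\PP_A$ in which the expected number of differing bonds is at most
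$(|\Gamma|D(\PP_A\|\PP)/2)^{1/2}=o(N)$. We have
\[
|\log P(t)-\log P(t')|\le\sum_{b:\,t_b\ne t_b'}
\big(|\log(1-|t_b|)|+|\log(1-|t'_b|)|\big).
\]
The law of $t_b'$ has density at most $2/(1-\theta)$ with respect to that of
$t_b$. By \eqref{tight} and Cauchy--Schwarz, the right side has mean $o(N)$.
Therefore
\[
\phi_N\ge\E\log P(t')-o(N)=\log P(a)+D(\PP_A\|\PP)-o(N).
\]
With \eqref{KL} this gives $D(\Q\|\A)=o(N)$, and $\phi_N=o(N)$ because
$\varphi_I(a)=0$. Lemma~\ref{rigid} shows that $\Q$ is locally free.
\end{proof}

\subsection{Second step: the spin glass branch}\label{s2}

\begin{proposition}\label{glass}
Suppose that $\Q$ is locally free. If $a$ is subcritical, or if the disorder is
non degenerate, then $w$ is subcritical.
\end{proposition}

\begin{proof}
Suppose not. By Proposition~\ref{ising} there is $s<1$ such that $sw$ is not
subcritical. Let $\pi_{u\to v}$ be the probability that $u$ lies in an infinite
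$sw$-cluster of $T_{u\to v}$.

Independently of $(t,\sigma)$, put each vertex in a set $U$ with probability
$\epsilon$ and each bond in a set $S$ with probability $s$. Let $I_b(s)$ be the
mutual information, under $\Q$, between $t_b$ and
$(U,S\setminus b,\sigma_U,t_{S\setminus b})$. It is nondecreasing in $s$. Reveal
the couplings in a uniformly random order. Since they are independent, the chain
rule gives
\begin{equation}\label{info}
(1-s)\sum_bI_b(s)\le\sum_b\int_0^1I_b(s')\,ds'=I(t;\sigma_U\mid U)
\le\epsilon N\log2 .
\end{equation}

Put $\tilde t_{b'}=t_{b'}$ for $b'\in S$ and $\tilde t_{b'}=a_{b'}$ otherwise.
Under $\T$, the pair $(\tilde t,\sigma)$ has the tree law of the couplings
$\tilde t$, and $\E\tilde t_{b'}^2\ge sw_{b'}$. For $b=(u,v)$ with a tree-like
neighborhood, let $y_u$ be the $\T$-mean of $\sigma_u$ given $U$, $\tilde t$ and
$\sigma_U$ in the first $r$ levels of the branch of $u$. Define $y_v$ likewise. By
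Pinsker's inequality,
\[
\E_\Q[(t_b-a_b)y_uy_v]\le\sqrt{2I_b(s)}.
\]
Under $\T$, the variables $(t_b,\sigma_b)$, $\sigma_uy_u$ and $\sigma_vy_v$ are
independent. Hence
\[
\E_\T[(t_b-a_b)y_uy_v]
=\E_\T[(t_b-a_b)\sigma_b]\,\E_\T[\sigma_uy_u]\,\E_\T[\sigma_vy_v]
=(w_b-a_b^2)\,\E_\T y_u^2\,\E_\T y_v^2 .
\]
By Lemma~\ref{tree}(a), $\E_\T y_u^2$ is at least half the probability that
$sw$-percolation connects $u$ to $U$ within these $r$ levels. Sum over $b$, use
\eqref{info} and Cauchy--Schwarz, and let $N\to\infty$ and then $r\to\infty$. An
infinite cluster meets $U$ almost surely, so we obtain
\[
\E\sum_{v\sim o}(w_{ov}-a_{ov}^2)\,\pi_{o\to v}\pi_{v\to o}\le C\sqrt\epsilon
\]
with $C$ independent of $\epsilon$. Thus, almost surely,
\begin{equation}\label{back}
w_{uv}=a_{uv}^2\quad\text{on every bond of $T$ with }\pi_{u\to v}\pi_{v\to u}>0 .
\end{equation}

By Lemma~\ref{three}, with positive probability $T$ has a bond with
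$w_{uv}\pi_{u\to v}\pi_{v\to u}>0$. For non degenerate disorder this contradicts
\eqref{back}. In general, with positive probability an $sw$-open ray starts at $u$
in $T_{u\to v}$. Almost surely every bond of such a ray has positive survival
probability in the forward direction. It also has positive survival probability
backward, through $v$. By \eqref{back} the ray uses only bonds with $sw_b\le a_b$,
so $a$ is not subcritical. This is again a contradiction.
\end{proof}

\subsection{Third step: the ferromagnetic branch}\label{s3}

\begin{proposition}\label{ferro}
If $\Q$ is locally free and $w$ is strictly subcritical, then $a$ is stable.
\end{proposition}

\begin{proof}
Fix $M$, then a small $\delta>0$, then a small $\epsilon>0$. Constants $C$ may
depend on $\theta,M,\delta$, but not on $\epsilon$ or on the numbers $R,M'$ below.
Norms are taken in $L^2(\T)$.

Call $v$ \emph{good} if its degree is at most $M$, the ball $B_{3R}(v)$ is a tree
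with at most $M'$ vertices, and there is a connected set $\Omega_v$ with
$B_1(v)\subset\Omega_v\subset B_{R-1}(v)$ and
\begin{equation}\label{good}
\sum_{i\sim v}\sum_{p\in\Pi_i}d(i,p)\,w(i,p)<\epsilon .
\end{equation}
Here $\Pi_i$ is the part of the outer boundary of $\Omega_v$ in the branch of the
neighbor $i$. By Lemma~\ref{cut} and (H1), for large $R$ and $M'$, most vertices
of degree at most $M$ are good. We attach an observable $g_v$ to each good $v$.

\medskip\noindent\emph{The linear part.}
Let $\mathcal F_{v,i}$ be generated by the spins and the couplings inside the
branch of $i$. Say that a function is \emph{centered at $v$} if its $\T$-mean
given $\mathcal F_{v,i}$ vanishes for each $i\sim v$. Put
$a'_b=\E[t_b\mid|t_b|\le1-\delta]$ and
\[
\xi_v=(\HH(a')\sigma)_v\prod_{i\sim v}\mathbf 1\{|t_{vi}|\le1-\delta\}.
\]
Given $|t_b|\le1-\delta$, the variable $\sigma_b$ has mean $a_b'$, so
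$\sigma_b/(1+a'_b\sigma_b)$ has mean zero. By \eqref{Hs} and independence of the
bonds, $\E_\T[\xi_v\sigma_i]=0$. Also, $\xi_v\sigma_i$ depends only on the pairs
$(t_b,\sigma_b)$ of the bonds at $v$, so it is independent of $\mathcal F_{v,i}$.
Hence $\xi_v$ is centered at $v$.

The same computation without truncation shows that $\xi_v^0=(\HH(a)\sigma)_v$
satisfies $\E_\T[\xi^0_v\sigma_u]=\mathbf 1\{u=v\}$. Therefore
\begin{equation}\label{cov}
\E_\T[\xi^0_u\xi^0_v]=\HH(a)_{uv}.
\end{equation}
By tightness, $\|\xi_v-\xi_v^0\|\to0$ as $\delta\to0$, uniformly over vertices of
degree at most $M$.

\medskip\noindent\emph{The correction.}
Put $W_v=\prod_{i\sim v}(1+t_{vi}\sigma_v\sigma_i)$ and
\[
K_v\big(t;(\sigma_i)_{i\sim v}\big)=\tfrac12\sum_{\sigma_v=\pm1}\xi_vW_v .
\]
Extend $K_v$ to a multilinear polynomial in the $\sigma_i$. It is odd, so it has
no constant term. Let $y_i=\E_\T[\sigma_i\mid t,\sigma_{\Pi_i}]$, which is
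$\mathcal F_{v,i}$-measurable, and define
\[
\eta_v=\frac{K_v\big(t;(y_i)_{i\sim v}\big)}{W_v},\qquad g_v=\xi_v-\eta_v .
\]
Because of the truncation, $|g_v|\le C$ and $\eta_v$ is $C$-Lipschitz in the
$y_i$. By Lemma~\ref{tree}(a) and \eqref{good}, $\|\eta_v\|^2\le C\epsilon$. We
claim two exact properties.

(A) \emph{Under $\Q$, $g_v$ has mean zero given $t$ and the spins outside
$\Omega_v$.} Up to normalization, this conditional law is $W_v$ times a law under
which $\sigma_v$ and the $\sigma_i$ are independent, with means $0$ and $y_i$.
Under the latter law both $\xi_vW_v$ and $\eta_vW_v$ have mean $K_v(t;(y_i))$.

(B) \emph{$g_v$ is centered at $v$.} Under the probability measure $\T'=\T/W_v$,
the spin $\sigma_v$, the couplings at $v$ and the branches are independent, and
$\sigma_j$ and $y_j$ have mean zero for every $j\sim v$. Let $f$ be bounded and
$\mathcal F_{v,i}$-measurable. Then
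$\E_\T[\eta_vf]=\E_{\T'}[K_v(t;(y_j))f]$, and only the monomial $y_i$ contributes.
The mean of its coefficient is
$\E_{\T'}[K_v(t;(\sigma_j))\sigma_i]=\E_\T[\xi_v\sigma_i]=0$. So $\eta_v$ is
centered at $v$, and so is $g_v$.

\medskip\noindent\emph{Covariances.}
Let $u,v$ be good. If $d(u,v)>2R$, then $\E_\Q[g_ug_v]=0$ by (A). Otherwise
$g_ug_v$ is a bounded function on $B_{3R}(v)$. Since $\Q$ is locally free, we may
replace $\Q$ by $\T$ in all these remaining pairs, with a total error $o(N)$.

If $d(u,v)\le1$, then \eqref{cov} gives
$|\E_\T[g_ug_v]-\HH(a)_{uv}|\le\rho_M(\delta)+C\sqrt\epsilon$, where
$\rho_M(\delta)\to0$ as $\delta\to0$.

Now let $2\le d(u,v)\le2R$. Let $E_v$ be the conditional expectation given the
branch at $v$ which contains $u$, and define $E_u$ symmetrically. Choose a vertex
$k$ strictly between $u$ and $v$. Each of the two $\sigma$-fields is generated by
$\sigma_k$ and some of the independent pairs $(t_b,\sigma_b)$, so $E_u$ and $E_v$
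commute. By (B), $E_ug_u=E_vg_v=0$. Consequently
\[
|\E_\T[g_ug_v]|=\big|\E_\T[(g_u-E_vg_u)(g_v-E_ug_v)]\big|
\le\tfrac12\|g_u-E_vg_u\|^2+\tfrac12\|g_v-E_ug_v\|^2 .
\]
Let $i$ be the neighbor of $v$ in the direction of $u$. Replacing $y_i$ by
$y_i^{(u)}$ in $g_v$ gives a function which is fixed by $E_u$. So
Lemma~\ref{tree}(b) yields
\[
\|g_v-E_ug_v\|^2\le C\sum_{p\in\Pi_i\text{ at or beyond }u}w(i,p).
\]
In the sum over $u$, each $p\in\Pi_i$ is counted at most $d(i,p)$ times. By
\eqref{good} this sum is at most $C\epsilon$.

\medskip\noindent\emph{Conclusion.}
For every $x\in[-1,1]^N$ supported on good vertices we have shown
\[
0\le\E_\Q\Big(\sum_vx_vg_v\Big)^2\le
x\cdot\HH(a)x+N\big((M+1)\rho_M(\delta)+C\sqrt\epsilon\big)+o(N),
\]
uniformly in $x$. For a general $x$, setting $x_v=0$ changes the form by at most a
constant, depending only on $\theta$, times $1+\deg v$. Let $N\to\infty$,
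$M'\to\infty$, $R\to\infty$, $\epsilon\to0$, $\delta\to0$ and $M\to\infty$, in
this order. The last limit uses the uniform integrability of the degrees. We
conclude that $a$ is stable.
\end{proof}

\subsection{Proof of Theorem~\ref{main}}

For a ferromagnet $0\le c_b\le1$, so $0\le\partial\log P(z)/\partial z_b\le1$ by
\eqref{cav}. Also, $a_b$ and $w_b$ are $2L$-Lipschitz in $\beta$. Hence
$\varphi_I(a)$ and $\varphi_I(w)$ are continuous in $\beta$, and the second is
nondecreasing. In particular $\varphi_I(w)>0$ exactly for $\beta>\bsg$, and both
functions vanish for $\beta\le\min\{\bsg,\bfe\}$.

Part (i) follows from Propositions~\ref{ising} and \ref{para} and
Lemma~\ref{order}(a),(b).

In part (ii), $w$ is not subcritical, so $q>0$ by Lemma~\ref{order}(a). Suppose
also that $\varphi_I(a)=0$. Then $\limsup\phi_N/N\le0$ by \eqref{KL}. If equality
held, we would have $D(\Q\|\A)=o(N)$ along a subsequence. By Lemma~\ref{rigid},
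$\Q$ would be locally free along it, contrary to Proposition~\ref{glass}.

For part (iii), take $\beta<\beta'<\bsg$. For $|J|\le2L$ we have
$\tanh^2(\beta'J)-\tanh^2(\beta J)\ge cJ^2$ with $c>0$. By (H2),
\[
\E[J_b^2;\,|J_b|\le2L]\ge\tfrac34\E J_b^2\ge\tfrac34\beta^{-2}w_b(\beta).
\]
So $w(\beta')\ge\lambda w(\beta)$ for some $\lambda>1$, and $w(\beta)$ is strictly
subcritical. If $q=0$, then $\Q$ is locally free, and $a$ is stable by
Proposition~\ref{ferro}. This means $\varphi_I(a)=0$, a contradiction.

For part (iv), if $\Lambda=0$ then $\Q$ is locally free by Lemma~\ref{order}(c).
This contradicts Proposition~\ref{glass} in case (ii) and
Proposition~\ref{ferro} in case (iii).

Finally, (i) gives $q=0$ for $\beta\le\min\{\bsg,\bfe\}$. If this minimum is
finite, there are values of $\beta$ just above it to which (ii) applies (when
$\bsg\le\bfe$) or (iii) applies (when $\bfe<\bsg$). This proves \eqref{map}.\qed

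\subsection{The free energy on the ferromagnetic branch}

To see the F branch in the free energy we add a parameter $s\in[0,1]$ which
strengthens the disorder. Replace $t_b$ by $t_b+\zeta_b\kappa_b$, where
$\kappa_b=t_b(1-|t_b|)/2$ and the independent $\zeta_b$ equal $1,-1,0$ with
probabilities $s/2,s/2,1-s$. Call the resulting quantity $\phi_N(\beta,s)$.

\begin{corollary}\label{sing}
Assume (H1)--(H3), non degenerate disorder and $0<\bfe<\bsg$. Then no
subsequential limit of $\phi_N(\beta,s)/N$ agrees with a real analytic function
near $(\beta_c,0)$.
\end{corollary}

\begin{proof}
The perturbation preserves $a$, \eqref{tight} and non degeneracy, and multiplies
$w_b$ by at most $1+s/4$. So $w$ stays strictly subcritical near $(\beta_c,0)$.
There Proposition~\ref{para} shows that the limit vanishes for $\beta\le\beta_c$.
By \eqref{cav},
\[
\partial_s\phi_N=\frac12\sum_b\E\log\Big(1-\frac{\kappa_b^2c_b^2}{(1+t_bc_b)^2}\Big)
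\le-\frac18\sum_b\E\kappa_b^2\;\E c_b^2 ,
\]
where $c_b$ refers to the perturbed model. For most bonds $\E\kappa_b^2$ is
bounded below. If $\varphi_I(a)>0$, then Lemma~\ref{order}(c) and
Proposition~\ref{ferro}, applied along subsequences, give
$\liminf N^{-1}\sum_b\E c_b^2>0$. By Fatou's lemma the limit is then strictly
decreasing in $s$. Such $\beta$ accumulate at $\beta_c$. So near $(\beta_c,0)$ the
limit vanishes on an open set, but not identically.
\end{proof}

\section{The measure $\mu_\pm$ on a graph with short loops}

Let $\mu_\pm$ be the symmetric law on $\pm J$. Take $3$-regular graphs $\Gamma$ of
diverging girth. For each bond, add a new vertex joined to both of its ends, and
call the result $\widehat\Gamma$.

These graphs are infinite dimensional in the broad sense of \cite{O}. That
condition asks for an exponential bound in $l$ on the limit, as $N\to\infty$, of
the probability that two random paths of fixed lengths share $l$ bonds. Here the
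limit is zero for $l\ge1$: there are order $N$ paths of each length, and each meets
boundedly many others. The graphs are also generalized tree-like structures in the
sense of \cite[Sec.~4.3]{O}.

\begin{theorem}\label{counter}
Give the bonds of $\widehat\Gamma$ independent couplings of law $\mu_\pm$, and let
$w=\tanh^2(\beta J)$. Then $q=0$ if and only if $w\le(\sqrt5-1)/2$, and every
subsequential limit of the free energy density is singular at this point. The
mapping predicts a transition at $w=(3-\sqrt5)/2$, where the free energy density
is in fact analytic.
\end{theorem}

\begin{proof}
We sum over the new spins, a standard decimation (see e.g.\ \cite{Pei}). Consider a
triangle with $t_1$ on the old bond $b$ and $t_2,t_3$ on the new ones. It
contributes
\[
(1+t_1t_2t_3)(1+t'_b\sigma_b),\qquad t_b'=\frac{t_1+t_2t_3}{1+t_1t_2t_3}.
\]
The prefactors add the analytic term $\frac12|\Gamma|\log(1-w^3)$ to $\phi_N$. The
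old spins form a spin glass on $\Gamma$ with independent, symmetric and bounded
couplings, and
\[
\E\,t_b'^{\,2}=\frac{w(1+3w+w^2)}{(1+w+w^2)^2},\qquad
1-2\,\E\,t_b'^{\,2}=\frac{1-3w^2+w^4}{(1+w+w^2)^2}.
\]
Apply Theorem~\ref{main}(i),(ii) at each fixed $\beta$, with $\lambda_*=2$. If
$1-3w^2+w^4\ge0$, that is $w\le(\sqrt5-1)/2$, this model has $q=0$ and
$\phi_N=o(N)$. Otherwise it has $q>0$ and $\limsup\phi_N/N<0$.

The parameter $q$ vanishes on $\widehat\Gamma$ exactly when it does on $\Gamma$.
Indeed, by the Markov property, the term of an old vertex at radius $r$ lies
between its terms on $\Gamma$ at radii $r$ and $r-1$. The mean of a new spin given
all other spins is a bounded linear combination of its two neighbors.

In the related Ising model with weight $w$, the same summation gives the weight
$(w+w^2)/(1+w^3)$ on $\Gamma$. This is critical when it equals $1/2$, that is, at
$w=(3-\sqrt5)/2$.
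\end{proof}

\section{Nishimori law}

Under (H1)--(H3), Theorem~\ref{main}(i) proves the law proposed in
\cite[Sec.~10]{O}: the non trivial part of the free energy density vanishes for
all $\beta\le\beta_c$. Since $|\langle\sigma_b\rangle-t_b|\le2|c_b|$ and
$\Lambda=0$, the internal energy in this region is
\[
-\sum_b\E[J_b\tanh(\beta J_b)]+o(N).
\]
For a common law and $1<\lambda_*<\infty$, the two branches meet where
$\E\tanh(\beta J)=\E\tanh^2(\beta J)=1/\lambda_*$. For $\pm J$ couplings which are
positive with probability $p\ge1/2$, Eq.~\eqref{map} becomes
\[
\tanh(\beta_cJ)=\min\Big\{\frac1{\sqrt{\lambda_*}},\ \frac1{(2p-1)\lambda_*}\Big\}.
\]
The multicritical point $\tanh(\beta J)=2p-1=\lambda_*^{-1/2}$ therefore lies on
the Nishimori line \cite{Ni}, and depends on the graphs only through $\lambda_*$.

\section{Conclusions}

Under (H1)--(H3), the upper critical surface of the spin glass is determined
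exactly by the two related ferromagnets. Infinite dimensionality in the broad
sense does not suffice, because a positive density of short loops can shift the
critical points of the two models by different amounts.

Three questions remain open. The theorem does not decide $q$ at the single value
$\beta=\bsg$ when $\varphi_I(a)>0$ there, although this has no effect on
\eqref{map}. On the F branch we have shown that the free energy is singular as a
function of temperature and disorder strength jointly, but not as a function of
temperature alone. Finally, we have not treated negative means that cannot be
removed by a gauge transformation. For these the related Ising model is itself
frustrated, and Proposition~\ref{ising} is not available.

\appendix
\section{Inequalities on trees}\label{appA}

We use the following theorem of Lyons \cite{L92}. Let $S$ be a set of vertices of
a finite rooted tree, none an ancestor of another. The probability $\pi$ that
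$z$-percolation connects $o$ to $S$ satisfies
\begin{equation}\label{cap}
\frac1{\mathcal E}\le\pi\le\frac2{\mathcal E},\qquad
\mathcal E=\min_\rho\sum_{p,p'\in S}\frac{\rho(p)\rho(p')}{z(o,p\wedge p')}.
\end{equation}
Here $\rho$ runs over probability measures on $S$, and $p\wedge p'$ is the last
common ancestor. Bonds of weight zero are deleted beforehand.

\begin{proof}[Proof of Lemma~\ref{tree}]
(a) By the Markov property we may keep only the first point of $S$ on each path
from $o$. For the optimal $\rho$ with $z=w$, put
$f=\sum_p\rho(p)\,t(o,p)\sigma_p/w(o,p)$. The variables $t_b\sigma_b$ are
independent, with mean and second moment both equal to $w_b$. Hence
$\E[yf]=\E[\sigma_of]=1$ and $\E f^2=\mathcal E$. By Cauchy--Schwarz,
$\E y^2\ge1/\mathcal E\ge\pi/2$.

For the upper bound, fix $t$ and consider observations in two disjoint groups of
branches at a vertex. Suppose that separately they give its spin the means $m$ and
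$m'$. Together they give the mean $m''=(m+m')/(1+mm')$. Their joint law has density
$1+mm'$ with respect to the product of the marginals, which are symmetric.
Averaging over the sign of $m'$ given $m$ and $|m'|$, we find
\begin{align}
\E[1-m''^2\mid m,|m'|]&=\frac{(1-m^2)(1-m'^2)}{1-m^2m'^2}\ge(1-m^2)(1-m'^2),
\label{A1}\\
\E[(m''-m)^2\mid m,|m'|]&=\frac{m'^2(1-m^2)^2}{1-m^2m'^2}\le m'^2.\label{A2}
\end{align}
The variables $|m|$ and $|m'|$ are independent, also after averaging over $t$. The
branch of a child $i$ gives the root the mean $t_{oi}y_i$. So for $o\notin S$,
\eqref{A1} yields $1-\E y^2\ge\prod_i(1-w_{oi}\E y_i^2)$. The connection
probabilities obey this recursion with equality, and $\E y^2\le\pi$ follows by
induction. The last inequality in (a) is a union bound.

(b) Let $k$ be the parent of $u$. If $S$ meets the path from $o$ to $k$, then
$y=y^{(u)}$. Otherwise, given $t$ and $\sigma_{S\setminus S_u}$, the spins on this
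path form a Markov chain. The mean of each spin given the next is
$\tanh(h\pm\operatorname{artanh}t_b)$ for some $h$. This is an affine function of
the next spin with slope at most $|t_b|$ in absolute value. So the mean of
$\sigma_o$ is affine in $\sigma_k$, with slope at most $|t(o,k)|$ in absolute
value. Apply \eqref{A2} at $k$, with $m$ coming from $S\setminus S_u$ and
$m'=t_{ku}\E[\sigma_u\mid t,\sigma_{S_u}]$. This gives
$\E(y-y^{(u)})^2\le w(o,k)\,\E m'^2$, and part (a) for the subtree of $u$ finishes
the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{cut}]
Let $\lambda z$ be subcritical and $1<\lambda'<\lambda$. Write $|p|=d(i,p)$. It
suffices to show that
$\inf_\Omega\sum_{p\in\partial\Omega}\lambda'^{|p|}z(i,p)=0$. If not, the max-flow
min-cut theorem gives a unit flow $\rho$ from $i$ to infinity with
$\rho(p)\le C\lambda'^{|p|}z(i,p)$. On each level $\rho$ is a probability measure.
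Its energy in \eqref{cap}, for the weights $\lambda z$, is at most
\[
\sum_{n\ge0}\sum_{|p|=n}\frac{\rho(p)^2}{\lambda^nz(i,p)}
\le C\sum_{n\ge0}(\lambda'/\lambda)^n<\infty .
\]
So $\lambda z$-percolation survives with positive probability, a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{three}]
Start from some $p_{u\to v}>0$ and follow positive terms of the sum, moving away
from $v$. If there were only one such term at every step, we would get
$p_{u\to v}\le\theta^n$ for all $n$. So we reach a vertex $u_1$ with two positive
terms. Follow one of them until we reach, for the same reason, a vertex $u_2$ with
two positive terms. The other positive term at $u_1$ propagates along the path to
$u_2$, whose weights are positive. It supplies the third neighbor.
\end{proof}

\section{The related Ising model}\label{appB}

We prove Proposition~\ref{ising}. For $x\in[-1,1]^N$, the forms $x\cdot\HH(z)x$
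and $x\cdot\HH(sz)x$ differ by at most $C(1-s)|\Gamma|$. So stability of $sz$ for
all $s<1$ implies stability of $z$. This gives the last assertion once the
equivalences are proved.

\medskip\noindent(a)$\Rightarrow$(b).
Let $\mathcal C_v$ be the open cluster of $v$. Then
$n(\omega)=\sum_v(\frac12\deg_\omega v-1+|\mathcal C_v|^{-1})$. By (H1),
$\E\,n(\omega)/N$ converges to the mean of the summand at the root of $T$. Finite
clusters contribute zero, because they are trees in which the root is uniformly
distributed. So the limit equals
$\frac12\E[\deg_\omega o-2;\ |\mathcal C_o|=\infty]$.

An infinite unimodular tree has mean degree at least $2$, with equality only if it
almost surely has at most two ends \cite[Theorems 6.1 and 6.2]{AL}. If $z$ is not
subcritical, apply Lemma~\ref{three} to the survival probabilities. It shows that
$\mathcal C_o$ has at least three ends with positive probability. The limit is then
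positive, and \eqref{HT} gives $\liminf N^{-1}\log P(z)>0$.

\medskip\noindent(b)$\Rightarrow$(c).
With plus boundary conditions and weights $z$, the magnetizations of the branches
satisfy
\begin{equation}\label{plus}
p_{u\to v}=\tanh\sum_{k\sim u,\,k\ne v}\operatorname{artanh}(z_{ku}p_{k\to u})
\le\sum_{k\sim u,\,k\ne v}z_{ku}p_{k\to u}.
\end{equation}
Fix $s<1$ and use the strictly subcritical weights $sz$. Iterating \eqref{plus} up
to $\partial\Omega$ and applying Lemma~\ref{cut} shows that all $p_{u\to v}$
vanish. The plus state thus has zero magnetization, and by monotonicity the Gibbs
measure is unique. Now take the deterministic couplings $t=sz$. Here $\Q=\A$ is
locally free by Lemma~\ref{rigid}, and $w=s^2z^2$ is strictly subcritical. By
Proposition~\ref{ferro}, $sz$ is stable. Let $s\to1$.

\medskip\noindent(c)$\Rightarrow$(d).
Let $m_v\ge0$ be the magnetization of the plus state on $T$, and put
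$y_i=z_{vi}p_{i\to v}$. The law of $\sigma_v$ and its neighbors is proportional to
$\prod_{i\sim v}(1+z_{vi}\sigma_v\sigma_i)(1+p_{i\to v}\sigma_i)$. Averaging
\eqref{Hs} gives
\[
(\HH(z)m)_v=\frac{\sum_{|S|\text{ odd}}(1-|S|)\prod_{i\in S}y_i}
{\sum_{|S|\text{ even}}\prod_{i\in S}y_i}\le0,
\]
where $S$ runs over sets of neighbors of $v$. If three of the $y_i$ are positive,
the inequality is strict and $m_v>0$. If (d) fails, then by \eqref{plus} and
Lemma~\ref{three} this happens at the root with positive probability. Hence
$\E[m_o(\HH(z)m)_o]<0$.

Let $x_v$ be the magnetization at $v$ with plus boundary condition at distance $R$
from $v$. By (H1) and dominated convergence, $N^{-1}x\cdot\HH(z)x$ tends to
$\E[m_o(\HH(z)m)_o]$ as $N\to\infty$ and then $R\to\infty$. So $z$ is not stable.

\medskip\noindent(d)$\Rightarrow$(a).
Apply Lemma~\ref{rigid} with $t=z$ and $\LL=\A$. It gives
$\sum_b|\langle\sigma_b\rangle-z_b|=o(N)$, and so $\sum_bc_b=o(N)$ by \eqref{cav}.
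Add the bonds one at a time. By \eqref{cav} and Griffiths' inequality,
$0\le\log P(z)\le\sum_b\log(1+z_bc_b)=o(N)$.\qed

\end{document}
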